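\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_L}
\newcommand{\ep}{\epsilon}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Zigzag Proof of the Lower Bound for Continuous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wanner, Jonasson, Carlsson and Dubhashi model the training of variational
quantum circuits as best arm identification in a Lipschitz bandit. Their main
theorem bounds the number of samples from below by a sum over the level sets of
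the mean reward. We give a short proof. A zigzag path cuts the arms into
finitely many disjoint intervals. Each interval must be sampled as often as one
arm of a finite bandit, and an elementary integral shows that this pays for its
share of the sum. We need no unimodality, no regularity of the sampling rule and
no slack in the Lipschitz constant $L$. Read literally, the printed theorem is
false, in particular for large $L$. We prove it for Gaussian rewards and every
$L$, with a correction of optimal order in $L$. For error probability at most
$1/5$ we recover the printed inequality, constant included, whenever $L\le1$ or
the sum is at least $40\ep^{-2}$.
\end{abstract}

\section{Introduction}

A variational quantum algorithm tunes the real parameters of a circuit from
noisy measurements. Wanner et al.~\cite{WJCD} view each parameter value as an
arm of a \emph{continuous bandit} and ask how many measurements are needed to
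locate the best one. For arms in $[0,1]$ and an $L$-Lipschitz mean reward, their
main result \cite[Theorem~4.3]{WJCD} is the following. A learner that locates
the optimum within $\ep=2^{-D}$, with probability at least $1-\delta$, draws a
number $\tau$ of samples with
\begin{equation}\label{eq:printed}
  \E[\tau]\ \ge\ \frac{\log(1/\delta)}{80\ep^3/L}\sum_{t=1}^D\frac{m(B_t)}{8^{D-t}}
  \ =\ \frac{\log(1/\delta)}{80}\,LS,
  \qquad S\triangleq\sum_{t=1}^D 8^t\,m(B_t).
\end{equation}
Here $m$ is Lebesgue measure and $B_t$ is the set of arms whose gap to the
optimum lies in $(2^{-t},2^{1-t}]$.

With finitely many unrelated arms, such bounds are easy. An arm with gap
$\Delta$ needs on the order of $\log(1/\delta)/\Delta^2$ samples, and these
counts add up. In a Lipschitz bandit an arm cannot be raised without raising its
neighbours, so one sample may serve many levels $B_t$. The difficulty in
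\eqref{eq:printed} is to add the levels without counting samples twice. We avoid
it by choosing perturbations whose supports lie side by side.

Some qualification of \eqref{eq:printed} is unavoidable. It can fail for
$L\ge32$, for $\delta$ close to $1$, and for sub-Gaussian rewards that are not
Gaussian (Proposition~\ref{prop:false}). The contributions of this note are as
follows.
\begin{itemize}
\item We prove the lower bound for Gaussian rewards, all $L>0$, all
  $\delta<1/2$ and all $D\ge3$, with the factor $\log(1/\delta)/80$ replaced by
  $\kl(1-\delta,\delta)/(28+3L^2+2L^3)$ (Theorem~\ref{thm:main}). The order
  $L^3$ cannot be improved.
\item We deduce \eqref{eq:printed} exactly as printed for $\delta\le1/5$,
  provided that $L\le1$ or $S\ge40\ep^{-2}$ (Corollary~\ref{cor:printed}).
\item We record a corrected form of the accompanying upper bound
  of~\cite{WJCD}, and show that the same zigzag proves it nearly optimal
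  (Section~\ref{sec:algorithm}).
\end{itemize}
The whole proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

\section{Related Work}

\paragraph*{Structured and continuous bandits}
The change of measure we use is standard \cite{KCG,GK}. Raising a Lipschitz
reward to a cone is the alternative of Magureanu, Combes and
Prouti\`ere~\cite{MCP}. The argument in~\cite{WJCD} passes to a max--min game
over sampling densities. It uses unimodality to fit wedges inside single level
sets, optimizes the density, and treats separately the level sets that are too
short for a wedge. Integrals of inverse powers of the gap also govern certified
optimization \cite{BCG,MG} and regret~\cite{PP}.

The closest recent work, and the simplest earlier argument we know, is due to
Zhao~\cite{Zhao}. It concerns learners that return an arm of nearly optimal
\emph{value}. Zhao puts a prior on a continuum of overlapping cones and bounds
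the average information in one sample \cite[Lemma~1, Theorem~9]{Zhao}. In
dimension one this costs the factor $2\int_0^1(1-s)^2(1-\theta s)^{-3}ds$, where
$\theta L$ is the smallest Lipschitz constant of the instance. The factor is
infinite at $\theta=1$, a case that \eqref{eq:printed} includes. Zhao settles
that case for the value criterion in a further result
\cite[Theorem~19]{Zhao}, whose proof we have not compared with ours. Our cones
do not overlap, so the prior and the averaging disappear, and $\theta=1$ is not
a special case. Like \cite[Corollary~10]{Zhao}, we absorb a remainder of order
$\ep^{-2}$ by a two-point bound.

\paragraph*{Saw-tooth covers}
The zigzag itself is old. It is the best saw-tooth cover of noiseless Lipschitz
optimization, studied by Danilin~\cite{Dan} and by Hansen, Jaumard and
Lu~\cite{HJL}. The latter count its teeth by integrating the inverse gap tooth
by tooth. What we add is to use the teeth as disjoint statistical alternatives.
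With noise the inverse gap is cubed, and its integral over a tooth then stays
bounded even where the reward has slope $L$.

\section{Preliminaries}

\subsection{Continuous bandits}
Let $\F$ be the set of $L$-Lipschitz functions $\mu:[0,1]\to\RR$ with a unique
maximizer $x^*(\mu)$. A learner chooses arms $X_1,X_2,\dots$ adaptively,
possibly at random, and observes $\mu(X_j)+\xi_j$. It stops at a time $\tau$ and
recommends an arm $\hat x$. Unless stated otherwise, the $\xi_j$ are independent
standard Gaussians. The rewards in~\cite{WJCD} are called $1$-sub-Gaussian, but
the lower bound there replaces divergences by squared differences of means,
which is the Gaussian case.

\subsection{Problem statement}
A learner is \emph{$(\ep,\delta)$-PAC} if, for every $\lambda\in\F$, it stops
almost surely and
\[
  \PP_\lambda\bigl(|\hat x-x^*(\lambda)|>\ep\bigr)\le\delta .
\]

\paragraph*{Notation}
Fix $\mu\in\F$, and write $x^*=x^*(\mu)$ and $\E=\E_\mu$. The gap is
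$v=\mu(x^*)-\mu$, and $B_t=v^{-1}(2^{-t},2^{1-t}]$. Throughout, $\ep=2^{-D}$ and
$S$ is the sum in \eqref{eq:printed}. Let $N(A)$ be the expected number of
samples drawn in $A\subseteq[0,1]$ under $\mu$. Then $N$ is a measure of total
mass $\E[\tau]$, which we may assume finite when proving lower bounds.
Logarithms are natural, $\kl$ is the binary relative entropy, and
\[
  k_\delta\triangleq\kl(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.
\]

\section{Lower bound}\label{sec:lower}

We first state what it costs to rule out one arm, and then add these costs. The
proofs are in Appendix~\ref{app:lower}.

\subsection{Continuous lower bound}
To lift an arm $y$ to the optimal level while keeping the reward $L$-Lipschitz,
we add to $\mu$ the function
\[
  g_y(x)\triangleq\bigl(v(x)-L|x-y|\bigr)_+ .
\]
The Lipschitz condition gives $0\le g_y\le v(y)$. A PAC learner has to detect
this change, even if all rewards are also shifted by a constant.

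\begin{lemma}\label{lem:cone}
Let $\delta<1/2$, $c\in\RR$, and $y\in[0,1]$ with $|y-x^*|>2\ep$. Every
$(\ep,\delta)$-PAC learner satisfies
\[
  \int (g_y-c)^2\,dN\ \ge\ 2k_\delta .
\]
\end{lemma}

\subsection{Simplified lower bound}
Start at either end of $[0,1]$ and travel towards $x^*$ with slope $\pm L$,
bouncing between the horizontal axis and the graph of $v$
(Figure~\ref{fig:zigzag}). Call a bounce on the axis a \emph{foot}. The bounces
on the graph cut the arms into intervals, which we call \emph{teeth}. If $y$ is
a foot, then $g_y$ vanishes outside its tooth. So the tooth receives at least
$2k_\delta/v(y)^2$ samples, as a single arm with gap $v(y)$ would. Its
contribution to $LS$ is at most $56/v(y)^2$. Adding over the teeth leaves only
one interval around $x^*$ to account for.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
  \fill[gray!20] (0,0)--(2,2)--(1,2.1)--(0,1.4)--cycle;
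  \fill[gray!40] (2,2)--(4,0)--(5.2,1.2)--(4,1)--(3,1.3)--cycle;
  \fill[gray!20] (5.2,1.2)--(6.4,0)--(7.7,1.3)--(6.4,1.7)--cycle;
  \draw[->] (0,0)--(10.9,0);
  \draw[very thick] (0,1.4)--(1,2.1)--(2,2)--(3,1.3)--(4,1)--(5.2,1.2)
     --(6.4,1.7)--(7.7,1.3)--(8.8,0.5)--(9.8,0)--(10.6,0.4) node[above]{$v$};
  \draw (0,0)--(2,2)--(4,0)--(5.2,1.2)--(6.4,0)--(7.7,1.3)--(9,0);
  \draw[dotted] (2,0)--(2,2) (5.2,0)--(5.2,1.2) (7.7,0)--(7.7,1.3);
  \foreach \p/\lab in {0/y_1,2/x_1,4/y_2,5.2/x_2,6.4/y_3,7.7/x_3,9/y_4,9.8/x^*}
     \node[below] at (\p,0) {$\lab$};
\end{tikzpicture}
\caption{The zigzag to the left of $x^*$. The heights of the shaded regions are
$g_{y_1}$, $g_{y_2}$ and $g_{y_3}$.}
\label{fig:zigzag}
\end{figure}

\begin{theorem}\label{thm:main}
Let $L>0$, $\mu\in\F$, $D\ge3$ and $0<\delta<1/2$. Every $(\ep,\delta)$-PAC
learner satisfies
\begin{equation}\label{eq:additive}
  \E[\tau]\ \ge\ \frac{k_\delta}{28}\Bigl(LS-\frac{4L+6}{\ep^2}\Bigr)
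\end{equation}
and
\begin{equation}\label{eq:main}
  \E[\tau]\ \ge\ \frac{k_\delta}{28+3L^2+2L^3}\cdot
  \frac{L}{\ep^3}\sum_{t=1}^D\frac{m(B_t)}{8^{D-t}} .
\end{equation}
\end{theorem}

The proof in~\cite{WJCD} also takes $\ep$ small, and it also arrives at
$k_\delta$, which the statement there writes as $\log(1/\delta)$. Our constants
leave room for this replacement.

\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:printed} holds in
each of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $L\le1$ and $\delta\le1/5$;
\item $L\le2$ and $\delta\le1/8$;
\item $L$ is arbitrary, $\delta\le1/5$ and $S\ge40\ep^{-2}$.
\end{enumerate}
\end{corollary}

For example, at a nondegenerate quadratic maximum $m(B_D)$ has order
$\sqrt\ep$, so (iii) applies for every $L$ once $\ep$ is small. We do not
determine the exact range of parameters in which the constant $80$ is valid.
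However, none of the three restrictions, on $L$, on the noise and on $\delta$,
can simply be dropped.

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:printed} fails for a strictly monotone $\mu\in\F$ and a
suitable $(\ep,\delta)$-PAC learner in each of the following situations.
\begin{enumerate}[label=(\roman*),nosep]
\item $L\ge32$, $D\ge3$ and $\delta$ is small. Here one can achieve
  $\limsup_{\delta\to0}\E[\tau]/(k_\delta LS)\le384/L^3$.
\item $L$ and $\delta$ are fixed, $\ep$ is small, and the instance is noiseless,
  although the learner is PAC for all $1$-sub-Gaussian rewards.
\item $\delta\ge1-2\ep$ and $\ep<L$.
\end{enumerate}
\end{proposition}

\section{Algorithm}\label{sec:algorithm}

This section is not needed for the lower bound. It treats the accompanying claim
of~\cite{WJCD} that their algorithm \emph{Reject and Refine} is nearly optimal.
The proofs are in Appendix~\ref{app:algorithm}.

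\subsection{Algorithm outline}
We use the following form of the algorithm. Let $M=\lceil L\rceil$ and
$\eta_t=2^{-t-4}$. In round $t=1,\dots,D$:
\begin{enumerate}[nosep]
\item Divide $[0,1]$ into $M2^{t+3}$ equal cells. A cell is active unless it
  lies in a cell rejected earlier.
\item Sample the midpoint of each active cell
  $n_t=\lceil2^{2t+9}\log(M2^{2t+4}/\delta)\rceil$ times.
\item Reject the cells whose empirical mean is more than $12\eta_t$ below the
  largest one.
\end{enumerate}
The output is the empirically best midpoint of round $D$.

The upper bound printed in \cite[Theorem~5.1]{WJCD} is
$2^{15}L(D+\log(1/\delta))S$. It needs a correction, because $S=0$ when
$v\le\ep$ everywhere. Define $\bar B_t$ like $B_t$, but add $\{v>1\}$ to the
first level and $\{v\le\ep\}$ to the last. Put
$\bar S=\sum_{t=1}^D8^tm(\bar B_t)$. The elimination argument of~\cite{WJCD}
then gives the following; see also~\cite{MG}.

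\begin{theorem}\label{thm:upper}
Let $\mu$ be $L$-Lipschitz and the rewards $1$-sub-Gaussian. With probability at
least $1-\delta$,
\[
  v(\hat x)\le\ep\qquad\text{and}\qquad
  \tau\le2^{15}M\bigl(D+\log(M/\delta)\bigr)\bar S .
\]
\end{theorem}

As Zhao~\cite{Zhao} points out, this guarantee concerns the value of $\hat x$
and not its location. The zigzag handles that criterion too. The order of the
next bound is due to Zhao.

\begin{proposition}\label{prop:value}
Let $\ep<L/2$ and $\delta<1/4$. Suppose that, for every $\lambda\in\F$ with
Gaussian rewards, a learner stops almost surely and
$\PP_\lambda(\max\lambda-\lambda(\hat x)>\ep)\le\delta$. Then for every
$\mu\in\F$,
\[
  \E[\tau]\ \ge\ \frac{L}{39}\,\log\frac1{4\delta}\int_0^1\frac{dx}{(v(x)+\ep)^3}.
\]
\end{proposition}

If $v\le1$, then $v+\ep\le3\cdot2^{-t}$ on $\bar B_t$, so the integral is at
least $\bar S/27$. For $L\ge1$ and $\delta\le1/8$, the two bounds of this
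section then differ by a factor $O(\log(L/\ep))$.

\section{Conclusion and Outlook}

When the arms are cut along the zigzag, the lower bound for continuous bandits
follows from the same count as the bound for finitely many arms. The tiling
relies on the order of the real line. In higher dimension the corresponding
bound fails without a condition on the slope~\cite{Zhao}. It would be useful to
know the best constant in \eqref{eq:main}, and to have a version for the
discrete measurement outcomes of actual circuits.

\begin{thebibliography}{99}
\bibitem{BCG} F.~Bachoc, T.~Cesari and S.~Gerchinovitz.
Instance-dependent bounds for zeroth-order Lipschitz optimization with error
certificates. \emph{NeurIPS}, 2021. arXiv:2102.01977.

\bibitem{Dan} Yu.~M.~Danilin.
Estimation of the efficiency of an absolute-minimum-finding algorithm.
\emph{USSR Comput. Math. Math. Phys.} 11, 1971.

\bibitem{GK} A.~Garivier and E.~Kaufmann.
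Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.

\bibitem{HJL} P.~Hansen, B.~Jaumard and S.-H.~Lu.
On the number of iterations of Piyavskii's global optimization algorithm.
\emph{Math. Oper. Res.} 16(2):334--350, 1991.

\bibitem{KCG} E.~Kaufmann, O.~Capp\'e and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{MCP} S.~Magureanu, R.~Combes and A.~Prouti\`ere.
Lipschitz bandits: regret lower bounds and optimal algorithms.
\emph{COLT}, 2014. arXiv:1405.4758.

\bibitem{MG} \'E.~de Montbrun and S.~Gerchinovitz.
Certified multi-fidelity zeroth-order optimization.
\emph{SIAM/ASA J. Uncertain. Quantif.} 12(4):1135--1164, 2024.

\bibitem{PP} M.~Potfer and V.~Perchet.
Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

\bibitem{WJCD} M.~Wanner, J.~Jonasson, E.~Carlsson and D.~Dubhashi.
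Variational quantum optimization with continuous bandits.
arXiv:2502.04021, 2025.

\bibitem{Zhao} R.~Zhao.
The instance-dependent price of certified Lipschitz optimization.
arXiv:2612.00986, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{The lower bound}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $\lambda\in\F$ and $d_j=(\lambda-\mu)(X_j)$. Under $\mu$, the log-likelihood
ratio of the run is $\sum_{j\le\tau}(d_j^2/2-d_j\xi_j)$. The sum
$\sum_{j\le\tau}d_j\xi_j$ has mean zero, because $d_j\mathbf 1_{j\le\tau}$ is
bounded and independent of $\xi_j$, and $\E[\tau]<\infty$. By the data
processing inequality, every event $A$ determined by the run satisfies
\begin{equation}\label{eq:change}
  \int(\lambda-\mu)^2\,dN\ \ge\ 2\,\kl\bigl(\PP_\mu(A),\PP_\lambda(A)\bigr).
\end{equation}
For $h>0$ take
\begin{equation}\label{eq:alt}
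  \lambda(x)=\max\bigl\{\mu(x),\ \mu(x^*)+h-L|x-y|\bigr\}-c .
\end{equation}
This function is $L$-Lipschitz and has the unique maximizer $y$. The event
$A=\{|\hat x-x^*|\le\ep\}$ therefore has probability at least $1-\delta$ under
$\mu$ and at most $\delta$ under $\lambda$. So the right side of
\eqref{eq:change} is at least $2k_\delta$. Finally, $\lambda-\mu\to g_y-c$
uniformly as $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S=\int_0^1W\,dx$, where
$W=\sum_{t=1}^D8^t\mathbf 1_{B_t}\le\min\{8v^{-3},\ep^{-3}\}$.

\smallskip
\emph{The zigzag.} Put $x_0=y_1=0$. As long as $y_i<x^*-2\ep$, use the
intermediate value theorem to choose $x_i\in(y_i,x^*)$, and then define
$y_{i+1}$, so that
\[
  L(x_i-y_i)=v(x_i)=L(y_{i+1}-x_i).
\]
This gives the tooth $I_i=[x_{i-1},x_i)$ with foot $y_i$. The process stops
after finitely many teeth, say $n\ge0$, since
$L(y_{i+1}-y_i)=v(x_i)+L(x_i-y_i)\ge v(y_i)$ and $v$ is bounded away from zero
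on $[0,x^*-2\ep]$.

The function $v(x)-L|x-y_i|$ is nondecreasing to the left of $y_i$ and
nonincreasing to the right. It vanishes at $x_i$, and also at $x_{i-1}$ if
$i>1$. Hence
\begin{equation}\label{eq:support}
  v(x)\ge L|x-y_i|\ \text{ on } I_i,\qquad g_{y_i}=0\ \text{ outside } I_i .
\end{equation}
On the remaining piece $[x_n,x^*]$ we have
$v(x)\ge L(y_{n+1}-x)\ge L(x^*-2\ep-x)$. Make the mirror construction from the
endpoint $1$. Then $[0,1]$ is partitioned into teeth and one interval $R$ on
which $v(x)\ge L(|x-x^*|-2\ep)$.

\smallskip
\emph{The teeth.} Let $I$ be a tooth with foot $y$, and let $\Delta=v(y)$. For
$x\in I$ and $s=L|x-y|$, we have $v(x)\ge s$ by \eqref{eq:support} and
$v(x)\ge\Delta-s$ by the Lipschitz condition. Thus
\begin{equation}\label{eq:tooth}
  L\int_I\frac{dx}{v^3}\ \le\ 2\int_0^{\Delta/2}\frac{ds}{(\Delta-s)^3}
  +2\int_{\Delta/2}^\infty\frac{ds}{s^3}\ =\ \frac7{\Delta^2}.
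\end{equation}
Since $0\le g_y\le\Delta\mathbf 1_I$, Lemma~\ref{lem:cone} with $c=0$ gives
$\Delta^2N(I)\ge2k_\delta$. Therefore
\[
  L\int_IW\,dx\ \le\ \frac{56}{\Delta^2}\ \le\ \frac{28\,N(I)}{k_\delta}.
\]
The teeth are disjoint, so together they contribute at most
$28\,\E[\tau]/k_\delta$ to $LS$.

\smallskip
\emph{The remaining interval.} Use $W\le\ep^{-3}$ within distance $2\ep$ of
$x^*$, and substitute $s=L(|x-x^*|-2\ep)$ elsewhere in $R$. This gives
\[
  L\int_RW\,dx\ \le\ \frac{4L}{\ep^2}+2\int_0^\infty\min\{8s^{-3},\ep^{-3}\}\,ds
  \ =\ \frac{4L+6}{\ep^2},
\]
which proves \eqref{eq:additive}.

Now apply Lemma~\ref{lem:cone} with $c=v(y)/2$, so that
$|g_y-c|\le v(y)/2\le L|y-x^*|/2$. Let $|y-x^*|$ decrease to $2\ep$, which is
possible because $2\ep<1/2$. We obtain $2k_\delta\le L^2\ep^2\,\E[\tau]$. So $R$
contributes at most $(2L^3+3L^2)\E[\tau]/k_\delta$ to $LS$, and \eqref{eq:main}
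follows.
\end{proof}

If $\mu$ is piecewise monotone, so are the alternatives \eqref{eq:alt}. For such
$\mu$, the theorem therefore also covers learners that are PAC only on piecewise
monotone instances.

\subsection{The printed inequality}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
The ratio
$k_\delta/\log(1/\delta)=(1-2\delta)\bigl(1-\log(1-\delta)/\log\delta\bigr)$ is a
product of two positive decreasing functions on $(0,1/2)$. It exceeds $40/80$ at
$\delta=1/5$ and $56/80$ at $\delta=1/8$. The denominator $28+3L^2+2L^3$ equals
$33$ at $L=1$ and $56$ at $L=2$. This proves (i) and (ii). In (iii) we may
assume $L\ge1$. Then $(4L+6)\ep^{-2}\le LS/4$, and \eqref{eq:additive} gives
$\E[\tau]\ge3k_\delta LS/112\ge k_\delta LS/40$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
We need some $(\ep,\delta/2)$-PAC learner as a fallback. Run the rounds of
Section~\ref{sec:algorithm} with $\delta/2$ in place of $\delta$, with all cells
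active and no limit on $t$. Stop when the cells that pass step~3 have a union of
diameter at most $\ep$, and output a point of it. By the proof of
Theorem~\ref{thm:upper}, this union contains $x^*$ and lies in
$\{v\le2^{-t}\}$, except with probability $2^{-t}\delta/2$. So the error
probability is at most $\delta/2$. The sets $\{v\le2^{-t}\}$ shrink to $x^*$, so
the learner stops almost surely by the Borel--Cantelli lemma.

For (i) and (ii), repeat the following: sample arm $0$, sample arm $1$, and let
the fallback draw one sample. Let $Z_j$ be the $j$th reward at $0$, minus the
$j$th reward at $1$, minus $L(1-\ep)$. We output $0$ as soon as a test on the
$Z_j$ accepts, and follow the fallback if it stops first. If $0$ is a wrong
answer for $\lambda$, then
$\lambda(0)\le\max\lambda\le\lambda(1)+L(1-\ep)$, so $\E_\lambda Z_j\le0$. The
learner is therefore PAC if the test accepts with probability at most $\delta/2$
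whenever $\E_\lambda Z_j\le0$. Put $b=\log(2/\delta)$.

(i) Let $\mu(x)=-\max\{4x,L(x-\ep/2)\}$. Then $B_D\supseteq(\ep/4,\ep/2]$, so
$S\ge\ep^{-2}/4$. Under $\mu$, the $Z_j$ have mean $a=L\ep/2$ and variance $2$.
Accept at the first time $T$ at which $\Lambda_n=\sum_{j\le n}(aZ_j/2-a^2/4)$
reaches $b$. If $\E_\lambda Z_j\le0$, then $e^{\Lambda_n}$ is a nonnegative
supermartingale, so the test accepts with probability at most $e^{-b}$. Under
$\mu$,
\[
  \PP(T>n)\le e^{b/2}\,\E\bigl[e^{-\Lambda_n/2}\bigr]=e^{b/2-na^2/16},
  \qquad\text{so}\qquad \E[T]\le1+\frac{8(b+2)}{a^2}.
\]
Hence $\E[\tau]\le3+96(b+2)/(L\ep)^2$. This gives the stated limit, and
$384/L^3<1/80$ for $L\ge32$.

(ii) Let $\mu(x)=-Lx$ without noise. Then every $Z_j$ equals $a=L\ep$, and
$LS\ge\ep^{-2}$ for small $\ep$. Accept if $Z_1=\dots=Z_n=a$. Consider
$1$-sub-Gaussian rewards with $\E_\lambda Z_1\le0$, and put
$p=\PP_\lambda(Z_1\ne a)$. The fourth central moment of $Z_1$ is bounded by an
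absolute constant, so H\"older's inequality gives
\[
  (1-p)a\le\E_\lambda\bigl[(\E_\lambda Z_1-Z_1)\mathbf 1_{Z_1\ne a}\bigr]\le Cp^{3/4}.
\]
Thus $p\ge c\,a^{4/3}$ for $a\le1$, with an absolute constant $c>0$. With
$n=\lceil b/(c\,a^{4/3})\rceil$, the test accepts with probability at most
$e^{-b}$. On $\mu$ the learner uses at most $3n=O(\ep^{-4/3})$ samples.

(iii) A uniformly random point of $\{\ep,3\ep,\dots,1-\ep\}$ is correct with
probability at least $2\ep$ and needs no samples. But $S>0$ for $\mu(x)=-Lx$.
\end{proof}

\section{Proofs of Section~\ref{sec:algorithm}}\label{app:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The probability that some empirical mean of round $t$ errs by more than $\eta_t$
is at most $M2^{t+3}\cdot2e^{-n_t\eta_t^2/2}\le2^{-t}\delta$. Suppose that this
happens in no round. Within a cell, $\mu$ differs from its midpoint value by at
most $\eta_t$. An active cell containing $x^*$ thus has empirical mean at least
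$\mu(x^*)-2\eta_t$, while no empirical mean exceeds $\mu(x^*)+\eta_t$. So such a
cell is never rejected. Every surviving cell then has empirical mean at least
$\mu(x^*)-14\eta_t$, and hence $v\le16\eta_t=2^{-t}$ on it.

It follows that $v(\hat x)\le\ep$, and that a point of $\bar B_s$ is active only
in rounds $t\le s$. Per unit of active length, round $t$ costs
\[
  M2^{t+3}n_t\le2^{12}M8^t\log(M2^{2D+5}/\delta)
  \le5\cdot2^{12}M8^t\bigl(D+\log(M/\delta)\bigr)
\]
samples. Sum over $t$, using $\sum_{t\le s}8^t\le\frac87\,8^s$ and
$5\cdot\frac87<8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix $h\in(\ep,L/2)$, and put $u=v+h$ and $K=\log(1/(4\delta))$. For the
alternative \eqref{eq:alt}, we have $\lambda-\mu=(u-L|\cdot-y|)_+-c$, and every
arm of $\ep$-optimal value lies within $\ep/L$ of $y$. Call $y\in[0,1]$
\emph{unlikely} if $\PP_\mu(|\hat x-y|\le\ep/L)\le1/2$. For unlikely $y$,
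\eqref{eq:change} gives
\[
  \int(\lambda-\mu)^2\,dN\ge2\,\kl(1/2,1-\delta)\ge K.
\]
Of any two arms at distance at least $2h/L$, at least one is unlikely.

Extend $u$ by the constant $u(1)$ to the right of $1$. Run the zigzag for $u$
from $0$ until its teeth cover $[0,1]$. The feet are at least $2h/L$ apart, and
only the last can lie outside $[0,1]$. So all but at most two feet are unlikely,
and the tooth $I$ of an unlikely foot $y$ satisfies $u(y)^2N(I)\ge K$. Applying
\eqref{eq:tooth} to $u$ gives
\[
  L\int_0^1\frac{dx}{u^3}\ \le\ \frac{7\,\E[\tau]}K+\frac{14}{h^2}.
\]
Finally, take an interval of length $2h/L$ in $[0,1]$ that contains $x^*$. One
of its endpoints $y$ is unlikely, and $u(y)\le3h$. The choice $c=3h/2$ yields
$K\le\frac94h^2\,\E[\tau]$. The right side above is therefore at most
$39\,\E[\tau]/K$. Let $h$ decrease to $\ep$.
\end{proof}

\end{document}
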